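# Lipschitz Hammerstein Equations in Infinite Dimensions: A Kurchatov-Type Method with a Nearly Optimal Superlinear Rate for Gaussian Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $x+KN(x)=b$, where $K$ is linear and $N$ is only Lipschitz. Let $K\ne0$ act between Hilbert spaces and belong to some Schatten class, and let $\tau_n$ be the quadratic mean of its first $n$ singular values. Let $b$ be Gaussian, with at most polynomial degeneracy relative to $K$. We give a randomized Kurchatov-type method that evaluates $N$ at no more than three points per stage. For almost every $b$ it converges locally to each solution, and almost surely its error after $n$ stages is eventually at most $(C\tau_n\ln^6n)^n$. No method with a bounded number of evaluations per stage can guarantee an error below $(c\tau_n/\ln^{10}n)^n$, even if it is given derivatives. The upper bound extends to Banach spaces when $N$ takes values in a Hilbert space.

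**Keywords:** Kurchatov-type method, Non-differentiable equations, Singular values, Superlinear convergence

**2020 AMS:** 65J15, 47H30, 46G05, 65Y20.

## 1. Introduction

Our concern is the speed at which one can approximate a solution $x^\star$ of

$$x+KN(x)=b. \tag{1.1}$$

Here $X$ is a Banach space, $Z$ is a Hilbert space, $K:Z\to X$ is compact and linear, and $N:X\to Z$ is Lipschitz. Hammerstein integral equations and semilinear elliptic problems take this form.

For an equation $F(x)+G(x)=0$ in which only $F$ is differentiable, Kurchatov's reflected point [3] leads to the method

$$x_{n+1}=x_n-\big(F'(x_n)+[x_{n-1},2x_n-x_{n-1};G]\big)^{-1}\big(F(x_n)+G(x_n)\big). \tag{1.2}$$

Hernández and Rubio [2] proved its local convergence in Banach spaces without differentiability at the solution, and Argyros and George [1] enlarged the ball of convergence. The analysis in [1] requires the divided differences to oscillate little, and it yields a linear rate. Kurchatov's point, however, is chosen for its superlinear speed. We ask how much of that speed survives in infinite dimensions when the nonlinearity is an arbitrary Lipschitz operator, known only through its values.

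The superlinear results known to us need more structure. For linear $N$, the $n$th root of the GMRES error is bounded by a multiple of the geometric mean of the singular values $s_1\ge\dots\ge s_n$ of $K$ [4]. For smooth equations in Hilbert space, Griewank [5] obtained singular value rates for Broyden's method, and this is the closest earlier work. Results for non-differentiable equations use semismoothness [6, 7] or, for scalar equations, concavity, where the minimax error is $\exp(-n\ln n+O(n))$ [8]. The average-case analysis in [9] concerns smooth scalar functions.

We count *stages*. In a stage, $N$ is evaluated at a bounded number of points, all chosen before any of these values is seen. Linear operations are exact and free. If $X$ is a Hilbert space, put

$$\tau_n=\Big(\frac1n\sum_{k=1}^ns_k^2\Big)^{1/2}. \tag{1.3}$$

For $K\neq0$ in a Schatten class and a Gaussian law of $b$ satisfying $(C_3)$ below, we prove the following.

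(a) For every Lipschitz $N$ and almost every $b$, a randomized method with three points per stage converges locally to each solution, and almost surely $\|x_n-x^\star\|^{1/n}=O(\tau_n\ln^6n)$. No smallness, semismoothness or nonsingularity is assumed.

(b) No method improves this guarantee by more than a power of $\ln n$.

(c) If $s_k\asymp k^{-\alpha}$, the optimal number of stages for accuracy $\varepsilon$ is
$$\big(\max\{2,1/\alpha\}+o(1)\big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

Thus, up to logarithms, non-differentiability replaces the geometric mean of the singular values by their quadratic mean. For $\alpha\le1/2$, arbitrary Lipschitz equations are solved with the exponent known for linear ones.

The method puts Kurchatov's reflection to a different use. A Lipschitz operator can be far from its linear model at the current iterate, so we evaluate it at a randomly displaced point. The displacement may be much longer than the error. Averaging with the value at the reflected point cancels its linear effect, and the remainder is controlled by a Hilbert–Schmidt norm rather than by the dimension.

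Several ingredients have precedents. Differentiability outside Gaussian null sets is classical [10], but gives no rate. Square summability over scales comes from quantitative differentiation [11, 12]. Lemma 2.2 is a relative of the Sard theorems on Wiener space [13]. Gaussian perturbations are standard in derivative-free optimization [14], and multiscale representations of a moving target are used in online learning [15]. The lower bound is in the oracle framework of [16].

Section 2 gives the method and its convergence analysis, Section 3 the lower bound, and Section 4 two examples.

We write $|\cdot|$ for the norm of $Z$, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $(p\otimes u)v=\langle u,v\rangle p$. The letter $c$ denotes positive constants independent of the running indices.

## 2. Local convergence analysis

We use the following conditions (C).

$(C_1)$ $X$ is a separable real Banach space, $Z$ is a separable infinite-dimensional real Hilbert space, $K\in L(Z,X)$, and $N:X\to Z$ is Lipschitz with constant $L$.

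$(C_2)$ An orthonormal sequence $(v_k)$ in $Z$ is given. Let $Z_d=\operatorname{span}\{v_1,\dots,v_d\}$, let $P_d$ be the orthogonal projection onto $Z_d$, and let $\xi_d$ be a standard Gaussian vector in $Z_d$. Numbers $\tau_d>0$ are given such that
$$\|K(I-P_d)\|\le\tau_d,\qquad \mathbb E\|K\xi_d\|^2\le d\tau_d^2 .$$
Moreover, $\tau_d$ is nonincreasing, $d\tau_d^2$ is nondecreasing, and $\tau_d=O(d^{-\beta})$ for some $\beta>0$.

$(C_3)$ $\mu$ is a Gaussian measure on $X$, with any mean. The vectors $Kv_k$ lie in its Cameron–Martin space, and their Cameron–Martin norms $|Kv_k|_\mu$ grow at most polynomially in $k$.

Suppose that $X$ is a Hilbert space and that $K\ne0$ is in a Schatten class, with singular system $Kv_k=s_ku_k$. Then $(C_2)$ holds with (1.3). Condition $(C_3)$ holds for the law of $b_0+\sum_k\sigma_kg_ku_k$, where the $g_k$ are independent standard normal variables, $\sum\sigma_k^2<\infty$, and $s_k/\sigma_k$ grows at most polynomially.

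We shall use three standard facts [10, 17, 18].

- Translating $\mu$ by a Cameron–Martin vector $h$ preserves null sets and changes the measure of any Borel set by at most $|h|_\mu$.
- A Lipschitz map from $\mathbb R^d$ into a Hilbert space is differentiable almost everywhere.
- A Lipschitz map of $\mathbb R^d$ into itself sends null sets, and the set where its Jacobian determinant vanishes, to null sets.

### The method

Put
$$R(w)=w+N(b+Kw).$$
The solutions of (1.1) correspond to the zeros of $R$ through $x^\star=b+Kw^\star$ and $w^\star=-N(x^\star)$. As a safeguard we use the chord iteration
$$w\leftarrow w-M^{-1}R(w), \tag{2.1}$$
where $M\in L(Z)$ is a fixed invertible operator. Remark 2.5 explains how to obtain $M$.

The steps $t$ are grouped into epochs $d\le t<2d$, where $d$ is a power of two. Starting from $r_1=1$, define in each epoch
$$\lambda=1+\log_2d,\qquad \theta^{-1}=\max\{2,\lfloor(\lambda^6\tau_d)^{-1}\rfloor\},\qquad r_{t+1}=\theta r_t .$$
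Then $\theta\le2\lambda^6\tau_d$, and $\theta\ge\lambda^6\tau_d$ for large $d$.

Let $\mathcal D_d$ be the family of dyadic intervals of integers in $[d,2d)$. Each $t$ of the epoch lies in exactly $\lambda$ of them. The method keeps a finite-rank operator $B^J$ for each $J\in\mathcal D_d$, equal to zero when the epoch begins.

Choose a starting point and a power of two $t_0$. Apply (2.1) until $|R(w)|\le r_{t_0}$, and call the result $w_{t_0}$. Step $t\ge t_0$ is as follows, with $B_t=\sum_{J\ni t}B^J$.

1. Draw a fresh copy $\xi$ of $\xi_d$, put $z=w_t+r_t\xi$, and compute
$$g=\frac{R(z)+R(2w_t-z)}{2r_t}.$$

2. If $I+B_t$ is invertible, put $s=(I+B_t)^{-1}g$. If also $|s|\le\lambda$ and $|R(w_t-r_ts)|\le r_{t+1}$, the step is *accepted* and $w_{t+1}=w_t-r_ts$.

3. Otherwise the step is *rejected*. Choose a unit vector $u\in\ker(I+B_t)$ in the singular case, and a unit vector $u$ with $s=|s|u$ in the other case. Draw a fresh copy $\xi'$ of $\xi_d$, put $z'=w_t+r_t\xi'$, and compute
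$$p=\frac{R(z'+r_tu)-R(z'-r_tu)}{2r_t}-(I+B_t)u.$$
If $p\ne0$, add $\lambda\tau_d\,(p/|p|)\otimes u$ to each $B^J$ with $J\ni t$. Obtain $w_{t+1}$ by applying (2.1) from $w_t$ until $|R(w)|\le r_{t+1}$.

The test value at $w_t-r_ts$ is computed together with the reflected pair that the next step would need around this point. The pair is discarded if the test fails. An accepted step therefore costs one stage of three evaluations. We set $x_n=b+Kw_t$, where $w_t$ is the latest iterate after $n$ stages.

### Analysis

Fix $d_0$ with $L\tau_{d_0}\le1/3$, and put $P=P_{d_0}$ and $Q=I-P$. By the contraction principle, we may define
$$\Phi=(I+KQN)^{-1},\qquad \Psi=N\circ\Phi .$$
Then $\Phi=I-KQ\Psi$, and $\Psi$ is Lipschitz with constant $L'=3L/2$. Note that $L'\|KQ\|\le1/2$.

Let $\mathcal C$ be the set of $C\in L(Z)$ with $\|C\|\le L'\|K\|$ and $\|CQ\|\le1/2$. For $C\in\mathcal C$ put
$$A(C)=(I-CQ)^{-1}C,\qquad T(C)=I+QA(C).$$
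These operators are uniformly bounded, $T(C)=(I-QC)^{-1}$, and $A(C)=CT(C)$. Multiplying out gives
$$I+A(C)=(I+PC)T(C),\qquad (I-C'Q)\big(A(C')-A(C)\big)=(C'-C)T(C). \tag{2.2}$$

The first lemma turns a linear model of $\Psi$ into one of $N$.

**Lemma 2.1.** *Let $a\in X$, $x=\Phi(a)$, $C\in\mathcal C$, $u\in Z$ and $v=T(C)u$. Then*
$$|N(x+Ku)-N(x)-A(C)u|\le\tfrac43|\Psi(a+Kv)-\Psi(a)-Cv|.$$

*Proof.* Let $\delta=\Psi(a+Kv)-\Psi(a)-Cv$. Then
$$\Phi(a+Kv)=x+K(v-QCv-Q\delta)=x+Ku-KQ\delta,$$
so $|N(x+Ku)-\Psi(a+Kv)|\le|\delta|/3$. It remains to use $\Psi(a)=N(x)$ and $Cv=A(C)u$. $\square$

Next we show that, for almost every right-hand side, all solutions are regular.

**Lemma 2.2.** *Assume (C), and let $\mathcal N\subset X$ be a $\mu$-null Borel set. For $\mu$-almost every $b$, each solution $x^\star$ of (1.1) satisfies $\Phi^{-1}(x^\star)\notin\mathcal N$, and $R$ has an invertible Fréchet derivative at $w^\star$.*

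*Proof.* By Fubini's theorem and $(C_3)$, the following holds for each $d$:

$(*)$ A universally measurable set $E$ is $\mu$-null if and only if $\{y\in Z_d:a'+Ky\in E\}$ is Lebesgue null for $\mu$-almost every $a'$.

Hence, for almost every $a$, the restriction of $v\mapsto\Psi(a+Kv)$ to each $Z_d$ has a derivative $C^{(d)}$ at $0$. Add the remaining points $a$ to $\mathcal N$. Since $|C^{(d)}v|\le L'\|Kv\|$, the operators $C^{(d)}P_d$ converge in norm to some $C\in\mathcal C$. For each $d$,
$$|\Psi(a+Kv)-\Psi(a)-Cv|\le o(|v|)+2L'\tau_d|v|.$$
Thus $C$ is a Fréchet derivative on $Z$. If $a\notin\mathcal N$ and $x^\star=\Phi(a)$ solves (1.1), then Lemma 2.1 and (2.2) give
$$R'(w^\star)=(I+PC)T(C).$$
This operator is invertible if the restriction of $I+PC$ to $Z_{d_0}$ is.

The point $\Phi(a)$ solves (1.1) exactly when $b=a+KP\Psi(a)$. The exceptional right-hand sides are therefore contained in a continuous image of a Borel set, which is universally measurable.

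Write $b=a'+Kz$ with $z\in Z_{d_0}$. Each solution has $a=a'+Ky$ for some $y\in Z_{d_0}$ with
$$\phi(y):=y+P\Psi(a'+Ky)=z.$$
The map $\phi$ is Lipschitz, and $\phi'(y)=(I+PC)|_{Z_{d_0}}$ when $a'+Ky\notin\mathcal N$. For almost every $a'$, it sends both $\{y:a'+Ky\in\mathcal N\}$ and $\{\det\phi'=0\}$ to null sets. Now apply $(*)$. $\square$

The main estimate provides linear models at all scales of an epoch, and bounds both their errors and their changes.

**Lemma 2.3.** *Assume (C). For $\mu$-almost every $a$ and all sufficiently large powers of two $d$, there are operators $A^J=A^JP_d$, $J\in\mathcal D_d$, with the following properties. For $d\le t<2d$ and $x=\Phi(a)$, put*
$$A_t=\sum_{J\ni t}A^J,\qquad E_t(u)=\frac{N(x+r_tKu)-N(x)}{r_t}-A_tu .$$
*Then $\|A_t(I-P_k)\|\le3L\tau_k$ for all $k\ge1$, and*
$$\sum_{J\in\mathcal D_d}\|A^J\|_2^2+\sum_{t=d}^{2d-1}\Big(\mathbb E|E_t(\xi_d)|^2+\sum_{k\le d}|E_t(v_k)|^2\Big)<\lambda^3d\tau_d^2. \tag{2.3}$$

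*Proof.* Let $d$ be large, and put $S=d\tau_d^2\ge\tau_1^2$. By $(C_2)$, there are an integer $D\ge d$, bounded by a fixed power of $d$, and an integer $q$ independent of $d$, such that
$$\tau_D\le d^{-2},\qquad D\theta^q\le d^{-4}.$$

*Step 1: a martingale.* For $d\le t\le3d$, partition $Z_D\cong\mathbb R^D$ by the grid of cubes of side $\ell_t=r_d\theta^{t-d-q}$. These grids are nested because $1/\theta$ is an integer. Let $a'$ have law $\mu$, let $y$ be independent of $a'$ and uniform in $[0,\ell_d)^D$, and put $a=a'+Ky$.

Define $f(\cdot)=\Psi(a'+K\,\cdot)$ on $Z_D$. Let $C_t(\cdot)$ be the function that equals, on each cube of side $\ell_t$, the mean of $f'P_D$ over that cube. Then $C_t=C_t(y)$ is a martingale and $|C_tv|\le L'\|KP_Dv\|$. Hence
$$C_t\in\mathcal C,\qquad\|C_t(I-P_k)\|\le L'\tau_k,\qquad\|C_tP_d\|_2^2=\mathbb E_{\xi}|C_t\xi_d|^2\le L'^2S. \tag{2.4}$$
Put $A_t=A(C_t)P_d$. Then $\|A_t(I-P_k)\|\le3L\tau_k$ and $\|A_t\|_2\le c\sqrt S$.

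For a dyadic interval $J\subset[d,3d)$ of length $d$, put $A^J=A_{\min J}$. For a shorter one, with dyadic parent $\hat J$, put $A^J=A_{\min J}-A_{\min\hat J}$. Then $A_t=\sum_{J\ni t}A^J$, and $A^J$ is determined at time $\min J$.

*Step 2: the changes of the models.* For a power of two $l\le d$, let
$$V_l^2=\mathbb E\sum_{t\in[d,3d)\cap l\mathbb Z}\|A_{t+l}-A_t\|_2^2,\qquad V=\sqrt S+\max_lV_l .$$
For every length $l'$ we have $\mathbb E\sum_{|J|=l'}\|A^J\|_2^2\le cV^2$. We claim that $V\le c\sqrt S$.

Since $d\ge d_0$, we have $(I-P_d)T(C_t)P_d=(I-P_d)A_t$. So (2.2) gives
$$\|A_{t+l}-A_t\|_2\le c\|(C_{t+l}-C_t)P_d\|_2+2\sum_{J\ni t}\|(C_{t+l}-C_t)(I-P_d)A^J\|_2 .$$
By orthogonality of martingale increments and (2.4), the first term contributes at most $c\sqrt S$ to $V_l$.

If $t\in l\mathbb Z$, the intervals $J\ni t$ shorter than $l$ have $A^J=0$. If $|J|\ge l$, the process $C_t(I-P_d)A^J$, $t\ge\min J$, is a martingale whose Hilbert–Schmidt norm is at most $L'\tau_d\|A^J\|_2$. Therefore
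$$\mathbb E\sum_{t\in J\cap l\mathbb Z}\|(C_{t+l}-C_t)(I-P_d)A^J\|_2^2\le L'^2\tau_d^2\,\mathbb E\|A^J\|_2^2 .$$
Sum over the intervals of each length, and apply Minkowski's inequality over the at most $\lambda$ lengths. This gives $V\le c\sqrt S+c\lambda\tau_dV$. Since $V$ is finite and $\lambda\tau_d\to0$, the claim follows. In particular,
$$\mathbb E\sum_J\|A^J\|_2^2\le c\lambda S,\qquad\mathbb E\sum_{t=d}^{2d-1}\|A_{t+3q}-A_t\|_2^2\le9q^2V_1^2\le cS. \tag{2.5}$$

*Step 3: the errors of the models.* Fix $d\le t<2d$, $u\in Z_d$, $a'$, and a grid cube $\Delta$ of side $\ell_t=r_t\theta^{-q}$. On $\Delta$, the operator $C_t$ has a constant value $C$. Put $h=P_DT(C)u$, so that $|h|\le c|u|$. Lemma 2.1 gives, for $y\in\Delta$,
$$|E_t(u)|\le\frac43\Big|\frac{f(y+r_th)-f(y)}{r_t}-Ch\Big|+c\tau_D|u|.$$

Let $\zeta$ be uniform in $[0,r_t\theta^q)^D$, and put $\bar f(\cdot)=\mathbb E_\zeta f(\cdot+\zeta)$. Then $|f-\bar f|\le cD\theta^qr_t$. Moreover,
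$$\|\bar f'(\cdot)P_D-\mathbb E_\zeta C_{t+3q}(\cdot+\zeta)\|\le cD\theta^q,$$
because whole grid cubes of side $\ell_{t+3q}=r_t\theta^{2q}$ cover all but a fraction $2D\theta^q$ of any translate of $[0,r_t\theta^q)^D$. Integrating $\bar f'$ along a segment, we obtain
$$\frac{f(y+r_th)-f(y)}{r_t}-Ch=\int_0^1\mathbb E_\zeta\big(C_{t+3q}(y+\zeta+\sigma r_th)-C\big)h\,d\sigma+O\big(d^{-4}(1+|u|)\big).$$

Square this identity, use Jensen's inequality, and average over $y\in\Delta$. Translation by $\zeta+\sigma r_th$ changes $\Delta$ by a fraction of at most $cD\theta^q(1+|u|)$ of its volume, and the squared integrand is at most $c|u|^2$. Hence the mean of $|E_t(u)|^2$ over $\Delta$ is at most $c$ times the mean of $|(C_{t+3q}-C)T(C)u|^2$, plus $cd^{-4}(1+|u|)^3$. By (2.2),
$$\mathbb E|E_t(u)|^2\le c\,\mathbb E|(A_{t+3q}-A_t)u|^2+cd^{-4}(1+|u|)^3 .$$
Take $u=v_1,\dots,v_d$ and an independent $u=\xi_d$, and sum over $t$. By (2.5), the left side of (2.3) has expectation at most $c\lambda S$ with respect to $(a',y)$.

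*Step 4: conclusion.* Let $U_d$ be the set of $a$ for which operators with the stated properties exist. It is open, because for fixed operators the left side of (2.3) is continuous in $a$. By Markov's inequality, $\mathbb P(a'+Ky\notin U_d)\le c\lambda^{-2}$. By $(C_3)$,
$$|Ky|_\mu\le\ell_d\sum_{k\le D}|Kv_k|_\mu\le2^{-d}d^{O(1)} .$$
Thus $\mu(X\setminus U_d)\le c\lambda^{-2}$. This bound is summable over the powers of two, and the Borel–Cantelli lemma applies. $\square$

**Theorem 2.4.** *Assume (C). For $\mu$-almost every $b$, the following holds at every solution $x^\star$ of (1.1). The derivative $R'(w^\star)$ exists and is invertible. Suppose that*
$$\|I-M^{-1}R'(w^\star)\|<1, \tag{2.6}$$
*that the starting point is sufficiently close to $w^\star$, and that $t_0$ is sufficiently large. Then the method is well defined, converges to $x^\star$, and almost surely satisfies*
$$\|x_n-x^\star\|^{1/n}=O(\tau_n\ln^6n).$$
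*If $L\|K\|<1$, one may take $M=I$, any starting point and any $t_0$.*

*Proof.* Apply Lemma 2.2 to the exceptional set of Lemma 2.3. Fix $b$ and $x^\star$, and fix the operators given by Lemma 2.3 at $a=\Phi^{-1}(x^\star)$. They do not depend on the random choices of the method. Constants may now depend on $x^\star$ and $M$.

*Convergence.* By (2.6), there is a closed ball about $w^\star$, of radius $\rho$, on which (2.1) reduces the distance to $w^\star$ by a fixed factor less than one. On this ball, $|w-w^\star|\le c_0|R(w)|$. Let $t_0$ be so large that $(c_0+\lambda)r_t\le\rho$ for $t\ge t_0$. By induction, all iterates stay in the ball, and
$$e_t=(w_t-w^\star)/r_t\quad\text{satisfies}\quad|e_t|\le c_0 .$$
Since $\ln(1/\theta)=O(\lambda)$, a rejected step costs $O(\lambda)$ stages. If $L\|K\|<1$ and $M=I$, all this holds with $\rho=\infty$. It remains to show that rejections are rare. Consider an epoch with $d$ large.

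*Invertibility of the models.* Call $t$ regular if $\sum_{k\le d}|E_t(v_k)|^2\le1/\lambda$. By (2.3), the epoch has at most $\lambda^4d\tau_d^2=O(d\lambda^{-4})$ irregular steps.

Write $R'(w^\star)=I+A$, so that $\|A(I-P_k)\|\le L\tau_k$. Along regular $t\to\infty$ we have $A_tv_k\to Av_k$ for each $k$. Also $\|(A_t-A)(I-P_k)\|\le4L\tau_k$. Hence $A_t\to A$ in norm along regular $t$, and $\|(I+A_t)^{-1}\|\le c_1$ for all large regular $t$.

*The noise.* The terms linear in $\xi$ and $\xi'$ cancel, so
$$g=(I+A_t)e_t+\eta_t,\qquad p=(A_t-B_t)u+\eta_t',$$
where
$$2\eta_t=E_t(e_t+\xi)+E_t(e_t-\xi),\qquad2\eta_t'=E_t(e_t+u+\xi')-E_t(e_t-u+\xi').$$
Put $\eta'_t=0$ at accepted steps.

For $h\in Z$ we have $|E_t(h+\xi_d)-E_t(P_dh+\xi_d)|\le L\tau_d|h|$. The density of the law of $P_dh+\xi_d$ with respect to that of $\xi_d$ has $L^2$ norm at most $e^{|h|^2/2}$. Therefore
$$\mathbb E|E_t(h+\xi_d)|\le e^{|h|^2/2}\big(\mathbb E|E_t(\xi_d)|^2\big)^{1/2}+L\tau_d|h|.$$
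Apply this conditionally on the past, with $|h|\le c_0+1$. The Cauchy–Schwarz inequality and (2.3) give
$$\mathbb E\sum_{t=d}^{2d-1}(|\eta_t|+|\eta'_t|)\le cd\lambda^{3/2}\tau_d. \tag{2.7}$$

*The updates.* At a rejected step put $m_t=|(A_t-B_t)u|$. The quantity $W=\sum_J\|B^J-A^J\|_2^2$ is initially less than $\lambda^3d\tau_d^2$. An update changes it by
$$-2\lambda\tau_d\Big\langle\frac p{|p|},(A_t-B_t)u\Big\rangle+\lambda^3\tau_d^2\le-2\lambda\tau_d(m_t-2|\eta'_t|)+\lambda^3\tau_d^2 .$$
If $p=0$, then $W$ does not change and the right side is nonnegative. Since $W\ge0$,
$$\sum_{t\ \mathrm{rejected}}m_t\le d\lambda^2\tau_d+2\sum_t|\eta'_t|. \tag{2.8}$$

*The number of rejections.* Let $t$ be regular and rejected. We claim that
$$\theta\le c(|\eta_t|+m_t). \tag{2.9}$$
This is clear if $m_t\ge1/(2c_1)$, which includes the case where $I+B_t$ is singular. Otherwise, the identity
$$(I+A_t)(e_t-s)=-\eta_t-(A_t-B_t)s$$
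and the bound $|s|\le c_0+|e_t-s|$ give $|e_t-s|\le2c_1(|\eta_t|+c_0m_t)$. Rejection means that $|s|>\lambda$ or $|R(w_t-r_ts)|>\theta r_t$. For large $d$, either alternative forces $|e_t-s|\ge\theta/(1+L\|K\|)$. This proves (2.9).

By (2.7)–(2.9) and $\theta\ge\lambda^6\tau_d$, the expected number of rejections in the epoch is $O(d\lambda^{-4})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely every late epoch has at most $d\lambda^{-2}$ rejections. They cost $O(d/\lambda)$ stages.

*The rate.* After $n$ stages the method has therefore reached an index $t\le n$ with $t\ge n-O(n/\ln n)$. By $(C_2)$, $\tau_k\le\tau_n\sqrt{n/k}$ for $k\le n$. Hence
$$\|x_n-x^\star\|\le cr_t\le c\prod_{k<t}\Big(c\,\tau_n\ln^6n\,\sqrt{n/k}\Big)\le e^{O(n)}(\tau_n\ln^6n)^{t-1}.$$
Since $\tau_n\ge\tau_1n^{-1/2}$, replacing the exponent $t-1$ by $n$ costs only a factor $e^{O(n)}$. $\square$

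**Remark 2.5.** Condition (2.6) does not restrict the equation. For a starting point $w$ with $|w-w^\star|\le h$, take
$$M=I+\sum_{k\le k_1}\frac{N(b+K(w+hv_k))-N(b+K(w-hv_k))}{2h}\otimes v_k .$$
Then $\|M-R'(w^\star)\|\le L\tau_{k_1}+o(1)$ as $h\to0$. So (2.6) holds for $k_1$ large and $h$ small, at a one-time cost of $2k_1$ evaluations.

## 3. Optimality

A *method with $m$ points per stage* knows $K$ and $b$ and may use a random seed. In each stage it chooses at most $m$ points and receives arbitrary local information about $N$ at them. Precisely, if two operators agree near all points of the first $n$ stages, then with the same seed the method produces the same output $x_n$ and the same points for stage $n+1$. Its choices are assumed measurable. Thus it may use derivatives of any order wherever they exist.

**Theorem 3.1.** *Let $X$ and $Z$ be as in $(C_1)$, and let $K\ne0$ be compact. Define $\tau_n$ by (1.3) if $X$ is a Hilbert space, and by $\tau_n=n^{-1/2}$ otherwise. Let $0<L\le1/(2\|K\|)$, and let $\mu$ be any Borel probability measure on $X$. For every method with $m$ points per stage, there is an $L$-Lipschitz $N:X\to Z$ such that, for $\mu$-almost every $b$, almost surely*
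$$\liminf_{n\to\infty}\frac{\ln^{10}n}{\tau_n}\,\|x_n-x^\star\|^{1/n}>0 .$$

*Proof.* We build a random solution operator that displaces a nested family of cells. A method must enter one cell in order to locate the next.

By scaling, assume $\|K\|=1$. In the Hilbert case, take a singular system $Kv_i=s_iu_i$ and put $f_i=\langle\cdot,u_i\rangle$. In the other case, take unit vectors with $Kv_1=s_1u_1\ne0$, a norming functional $f_1$ of $u_1$, and $s_i=0$ for $i>1$. In both cases we may use (1.3). The functionals in use satisfy $\sum_if_i(y)^2\le\|y\|^2$ and $f_i(u_i)=1$.

*Step 1: cells.* Fix a large integer $\nu_0$. The levels $k\ge2^{\nu_0}$ are grouped into blocks $2^\nu\le k<2^{\nu+1}$. In block $\nu$, let $d$ be the least power of two in $[1,2^\nu]$ that maximizes $ds_d^2$. Then $d$ is nondecreasing in $\nu$, and $\sum_{i\le2^\nu}s_i^2\le(\nu+1)ds_d^2$. Starting from $\ell_{2^{\nu_0}}=1$, put
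$$i(k)=1+(k\bmod d),\qquad\eta_k=\nu^{-3},\qquad a_k=\nu^{-3}\sqrt{d2^{-\nu}},\qquad\ell_{k+1}=\eta_k^2a_ks_d\ell_k .$$
Thus $i(k+1)$ is the cyclic successor of $i(k)$ in $\{1,\dots,d\}$, even at the end of a block, and
$$\nu^{-10}\tau_k\le\ell_{k+1}/\ell_k\le\min\{a_k,\eta_k/8\}. \tag{3.1}$$

Let $\zeta_j$ be independent and uniform in $[0,1]$. For levels $j\le k$ define
$$h_{j,k}=4^{j-k}\eta_j\ell_j,\qquad\Lambda_{j,j}=\ell_j(\mathbb Z+\zeta_j),\qquad\Lambda_{j,k+1}=\Lambda_{j,k}+\{0,\pm h_{j,k}\},$$
$$\chi_{j,k}(y)=\min\Big\{1,\frac{\operatorname{dist}(f_{i(j)}(y),\Lambda_{j,k})}{h_{j,k}}\Big\},\qquad\omega_k=\prod_{j<k}\chi_{j,k},\qquad\psi_k=h_{k,k}\chi_{k,k}\,\omega_k .$$

The *$k$-cells* are the components of $\{\psi_k>0\}$. They are intersections of open slabs, and each $(k+1)$-cell lies in a $k$-cell. The definition of $\Lambda_{j,k+1}$ has two consequences on each $(k+1)$-cell:

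- The slope $\sigma_k\in\{0,\pm1\}$ of $h_{k,k}\chi_{k,k}$ with respect to $f_{i(k)}$ is constant.
- If $\psi_k=h_{k,k}$ at one point, then $\psi_k=h_{k,k}$ throughout.

*Step 2: the operator.* Attach to every cell an independent variable, uniform in $[-1,1]$. We define functions $\gamma_k$, constant on $k$-cells, recursively. For $k$ in block $\nu$ put
$$S_k=a_k\sum_{2^\nu\le j<k,\ j\equiv k\ (\mathrm{mod}\ d)}\gamma_j\sigma_j\omega_j .$$
A $k$-cell is *active* if $|S_k|\le\nu^{-2}$ throughout it. On an active cell, $\gamma_k$ equals the attached variable, and elsewhere $\gamma_k=0$. Define the uniformly convergent series
$$\Psi=\sum_ka_k\gamma_k\psi_k\,v_{i(k+1)}.$$

The sum over block $\nu$ is a Lipschitz function of the coordinates $f_1,\dots,f_d$. We bound its Jacobian almost everywhere.

Differentiating the factors $\chi_{k,k}$ produces a weighted cyclic shift. By the activity rule, its weights are at most $\nu^{-2}+a_k\le2\nu^{-2}$ in absolute value.

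Differentiating $\chi_{j,k}$ with $j<k$ produces an entry in position $(i(k+1),i(j))$ of size at most $a_k4^{k-j}\ell_k/\ell_j$. The terms with $j\ge2^\nu$ and fixed $k-j=l$ form a weighted permutation matrix. By (3.1), its norm is at most $2^\nu d^{-1}a_k(4a_k)^l$, and these norms sum to at most $8\nu^{-6}$. The terms with $j<2^\nu$ contribute at most
$$\nu^{-3}\sum_{j<2^\nu\le k}2^{j-k}\le2\nu^{-3}.$$

So $\Psi$ has Lipschitz constant at most $\sum_{\nu\ge\nu_0}3\nu^{-2}$, for all values of the random variables. For large $\nu_0$, the map $\Phi=I-K\Psi$ is a homeomorphism of $X$, and $N=\Psi\circ\Phi^{-1}$ is $L$-Lipschitz. Since $\Phi^{-1}=I+KN$, the solution of (1.1) is $x^\star=\Phi(b)$.

*Step 3: most levels are good.* Fix $b$. Almost surely, $b$ lies in a $k$-cell $\Omega_k$ for every $k$. Call $k$ *good* if $\Omega_k$ is active and $\psi_k(b)=h_{k,k}$. Because of the random shifts $\zeta_j$, the second requirement fails with probability at most
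$$2\sum_{j\le k}\eta_j(3/4)^{k-j}\le c\eta_k .$$

Suppose that the sum $S_k$ is nonempty. On $\Omega_k$, each of $f_1,\dots,f_d$ varies by at most $\ell_{k-d+1}$. By (3.1), $\sum_{j'<j}1/h_{j',j}\le1/\ell_j$, so $\omega_j$ varies on $\Omega_k$ by at most $\ell_{k-d+1}/\ell_j$. Summing over $j\le k-d$ shows that $S_k$ varies on $\Omega_k$ by at most $a_k$.

If $\Omega_k$ is the first inactive cell containing $b$ in its block, it follows that $|S_k(b)|\ge\nu^{-2}/2$. On this event, $S_k(b)$ equals the same sum formed with the attached variables. Given the shifts, that sum has independent centered terms whose squared bounds add up to at most $\nu^{-6}$. By Hoeffding's inequality, some $\Omega_k$ in the block is inactive with probability at most $2^{\nu+1}e^{-\nu^2/8}$. Hence
$$\mathbb P(k\text{ is not good})\le c\eta_k. \tag{3.2}$$

*Step 4: a stage rarely passes two levels.* Regard $x_n$ as an extra point of stage $n+1$. Put $\Gamma_k=\Phi(\overline\Omega_k)$, and let $T_k\le\infty$ be the first stage that has a point in $\Gamma_k$. Then $T_k\le T_{k+1}$.

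Let $\mathcal F_k$ be generated by the seed, the shifts, and all attached variables except those of $\Omega_k$ and its descendants. Let $\Phi^{(k)}$ and $N^{(k)}$ be obtained by setting the excepted variables to zero.

The bijections $\Phi$ and $\Phi^{(k)}$ agree outside $\Omega_k$. So $\Gamma_k=\Phi^{(k)}(\overline\Omega_k)$, and $N=N^{(k)}$ outside this closed set. By locality, $T_k$ and the points of stage $T_k$ are $\mathcal F_k$-measurable. So is the event that $k$ is good.

Suppose that $k$ is good. Let $\gamma$ be the variable attached to $\Omega_k$, and put $i=i(k+1)$. Then
$$\Gamma_{k+1}=\Phi^{(k)}(\overline\Omega_{k+1})-\gamma a_kh_{k,k}s_iu_i .$$
An $\mathcal F_k$-measurable point $x$ can belong to this set only if
$$f_i\big((I+KN^{(k)})(x+\gamma a_kh_{k,k}s_iu_i)\big)$$
lies in a given interval of length at most $\ell_{k+1}$. This expression increases in $\gamma$ at a rate of at least $a_kh_{k,k}s_d/2$, because $KN^{(k)}$ is $\frac12$-Lipschitz and $s_i\ge s_d$. The conditional probability is therefore at most $\ell_{k+1}/(a_kh_{k,k}s_d)=\eta_k$.

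Call $k$ *lost* if it is not good or if $T_{k+1}=T_k<\infty$. With (3.2), we have shown that $k$ is lost with probability at most $(c+m+1)\nu^{-3}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely each late block has at most $2^\nu/\nu$ lost levels.

*Step 5: conclusion.* For every large $n$ there is consequently a good level $k$ with
$$n\le k\le n+O(n/\ln n),\qquad T_k>n+1.$$
Then $\Phi^{-1}(x_n)\notin\Omega_k$. Since $k$ is good, $\Omega_k$ contains the open ball about $b$ of radius $\min_jh_{j,k}=h_{k,k}$. By (3.1),
$$\tfrac32\|x_n-x^\star\|\ge\|\Phi^{-1}(x_n)-b\|\ge\eta_k\ell_k\ge\eta_k\Big(\frac{\tau_k}{\log_2^{10}k}\Big)^k\ge e^{-O(n)}\Big(\frac{\tau_n}{\ln^{10}n}\Big)^n .$$
The last inequality uses $\tau_k\ge\tau_n\sqrt{n/k}$ and $\tau_n\ge s_1n^{-1/2}$.

This holds almost surely for each fixed $b$. By Fubini's theorem, almost every realization of $N$ has the asserted property. $\square$

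**Corollary 3.2.** *Let $X$ be a separable Hilbert space, let $s_k\asymp k^{-\alpha}$ with $\alpha>0$, and let $\mu$ satisfy $(C_3)$ for the singular vectors. In the sense of Theorems 2.4 and 3.1,*
$$\big(\max\{2,1/\alpha\}+o(1)\big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
*stages suffice to reach error $\varepsilon$ for every Lipschitz $N$, and every method needs this many for some $N$.*

*Proof.* Here $\tau_n=n^{-\min\{\alpha,1/2\}+o(1)}$. Both error bounds therefore have the form $\exp(-(\min\{\alpha,1/2\}+o(1))\,n\ln n)$. $\square$

**Remark 3.3.** (a) If single evaluations are counted instead of stages, the cost in Corollary 3.2 is optimal within a factor $3+o(1)$. We determine neither the exact constant per evaluation nor the exact power of $\ln n$.

(b) The results of [1, 2] concern one prescribed equation and give explicit radii. Theorem 2.4 removes their smallness condition and gives a superlinear rate, but only for equations (1.1), for almost every $b$, and without explicit radii.

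(c) Theorem 3.1 does not cover a step of (1.2) in which a whole operator-valued divided difference is supplied, since that is not local information at finitely many points.

## 4. Examples

**Example 4.1.** Let $X=C[0,1]$ and $Z=L^2[0,1]$, and consider
$$x(s)+\int_0^1\min\{s,t\}\big(1-\max\{s,t\}\big)N(x)(t)\,dt=b(s).$$
The Lipschitz operator $N$ may involve absolute values, delays, running maxima or any other Lipschitz functionals of $x$.

With $v_k(t)=\sqrt2\sin k\pi t$ we have $Kv_k=(k\pi)^{-2}v_k$. Hence
$$\|K(I-P_d)\|\le\sqrt2\Big(\sum_{k>d}(k\pi)^{-4}\Big)^{1/2}\le d^{-1/2},\qquad\big(\mathbb E\|K\xi_d\|^2\big)^{1/2}\le\frac{\sqrt2}6 ,$$
and $(C_2)$ holds with $\tau_d=d^{-1/2}$.

Let $b$ be any continuous function plus $\sigma$ times a Brownian path, with $\sigma>0$ arbitrarily small. Then $|Kv_k|_\mu=(\sigma k\pi)^{-1}$, so $(C_3)$ holds. Theorem 2.4 gives the local error bound $n^{-(1/2-o(1))n}$ in the maximum norm. By Theorem 3.1, the exponent $1/2$ cannot be increased.

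**Example 4.2.** Let $\Omega\subset\mathbb R^r$ be a bounded smooth domain, $X=H_0^1(\Omega)$, $Z=L^2(\Omega)$ and $K=(-\Delta)^{-1}$. Then (1.1) is the Dirichlet problem
$$-\Delta x+N(x)=-\Delta b.$$
For instance, $N(x)$ may be a Lipschitz Bellman or Isaacs Hamiltonian of $(x,\nabla x)$.

Weyl's law gives $s_k\asymp k^{-1/r}$. For Gaussian data satisfying $(C_3)$, Corollary 3.2 gives
$$\big(\max\{2,r\}+o(1)\big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
stages. This count is optimal over the class of all Lipschitz operators $N:H_0^1(\Omega)\to L^2(\Omega)$. We do not claim optimality over the smaller class of pointwise nonlinearities.
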